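# Precision versus Distinguishability in Learning Probabilistic Automata

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guttman, Vishwanathan and Williamson learn probabilistic deterministic automata whose states are $\mu$ apart in $L_2$, using an oracle that draws $O(\mu^{-4})$ samples. We determine, under average-case hardness assumptions, how far any polynomial-time learner can lower this exponent. If distinct transition probabilities differ by at least $1/B$, then $\mu^{-4/3}\min(B,1/\mu)^{2/3}$ strings suffice, up to factors polynomial in $\log(1/\mu)$ and the usual learning parameters. Assuming that noisy parity and hypergraphic planted clique are hard, we construct automata showing that this trade-off is optimal in the exponent. The exponent is then $4/3$ when all transition probabilities are multiples of $1/4$, and $2$ when they are unrestricted. We prove matching bounds for every $L_p$ with $p>1$. For $p<3/2$ the lower bound assumes hardness of noisy XOR in place of planted clique.

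## 1 Introduction

This paper addresses the following question: if the states of a probabilistic deterministic finite automaton (PDFA) have suffix distributions at least $\mu$ apart in $L_p$, which power of $1/\mu$ must appear in the sample size of an efficient learner?

Some restriction on the target is needed, since Kearns et al. (1994) showed that PDFA can encode noisy parities. Ron et al. (1995) learned acyclic PDFA whose states are separated in $L_\infty$. Clark and Thollard (2004) allowed cycles, with a sample size that grows roughly as $\mu^{-2}$. Guttman et al. (2005) showed that state merging works with any oracle that compares suffix distributions. They defined $\mu_p$-distinguishability, obtained an $O(\mu^{-4})$-sample oracle for $p=2$ from the test of Batu et al. (2000), and conjectured efficient learnability for every $p>1$.

The qualitative conjecture follows from the inequality $\|x\|_p^p\le\|x\|_1\|x\|_\infty^{p-1}$, so the substance of the question is the exponent. General results on distribution testing give oracles with $O(\mu^{-2})$ samples for $p\ge2$ (Chan et al., 2014) and $O(\mu^{-p/(p-1)})$ samples for $p<2$ (Waggoner, 2015). In the other direction, Balle et al. (2013) proved for $p=\infty$ that learners restricted to a form of statistical query need $\Omega(\mu^{-1+c})$ queries, for every $c>0$.

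The rate $\mu^{-2}$ may look final, because it is the cost of comparing two coins whose biases differ by $\mu$. But the noisy parity automata contain no such coins. They use a few fixed probabilities, and $\mu$ is small because their suffix distributions are spread out. We therefore measure the *precision* of the transition probabilities separately from $\mu$. The resulting exponents of $1/\mu$ are as follows.

| | $p=\infty$ | $p=2$ | $3/2\le p<\infty$ | $4/3\le p<3/2$ | $1<p<4/3$ |
|---|---|---|---|---|---|
| multiples of $1/4$ | $1$ | $4/3$ | $\frac{2p}{2p-1}$ | $\frac{p}{2p-2}$ | $\frac{p}{2p-2}$ |
| unrestricted | $2$ | $2$ | $2$ | $2$ | $\frac{p}{2p-2}$ |

We also determine the trade-off between the two rows. The upper bounds are unconditional and come from a new oracle for state merging. The lower bounds apply to all polynomial-time learners whose hypotheses can be evaluated efficiently. They assume hardness of noisy parity, together with hypergraphic planted clique for $p\ge3/2$ and noisy XOR for $p<3/2$.

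Sect. 2 fixes notation and Sect. 3 states the assumptions. Sect. 4 defines precision and explains the exponents. The hard automata are constructed in Sect. 5, and the oracle is presented in Sect. 6. The appendices contain the pseudocode and the remaining proofs.

## 2 Notation

A PDFA is a tuple $A=(Q,\Sigma,q_0,q_f,\zeta,\tau,\gamma)$. In state $q\in Q$ it emits $\sigma\in\bar\Sigma=\Sigma\cup\{\zeta\}$ with probability $\gamma(q,\sigma)$ and moves to $\tau(q,\sigma)$. The symbol $\zeta$ leads to the final state $q_f\notin Q$ and ends the string. The *suffix distribution* $P_q$ is the law of the string in $\Sigma^*$ generated from $q$. The learner receives independent strings from $P_{q_0}$.

The integers $n$ and $L$ bound the number of states and the expected suffix length from every state. We fix $p\in(1,\infty]$, interpret expressions at $p=\infty$ as limits, and take $0<\mu\le1/2$. Constants and polynomials may depend on $p$. An unmarked norm is the Euclidean norm of a vector or the spectral norm of a matrix.

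**Definition 1 (Guttman et al., 2005).** A PDFA is *$\mu_p$-distinguishable* if $\|P_q-P_{q'}\|_p\ge\mu$ for all distinct $q,q'\in Q$.

**Definition 2 (Guttman et al., 2005).** An oracle *$(\delta,m)$-matches* a class of PDFA if, for any states $q,q'$ of a member of the class, it decides whether $q=q'$ from $m$ independent suffixes of each, with error probability at most $\delta$.

## 3 Hardness Assumptions

The first assumption is the decision form of the one used by Kearns et al. (1994).

**Assumption 1 (noisy parity).** Let $s\in\{0,1\}^D$ be uniform. Consider independent pairs $(z,y)$ in which $z\in\{0,1\}^D$ is uniform and $y$ equals $\langle s,z\rangle\bmod2$ with probability $3/4$. Every randomized polynomial-time algorithm has advantage $o(1)$ in distinguishing such pairs from uniform pairs.

Call a testing problem *hard* if, for every randomized polynomial-time test, the two error probabilities sum to at least $1/2$ at all large sizes.

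**Assumption 2 (hypergraphic planted clique).** Fix $r\ge3$ and $c>0$. It is hard to distinguish a random $r$-uniform hypergraph of density $1/2$ on $M$ vertices from one in which a clique of a prescribed size at most $M^{1/2-c}$ has been planted on random vertices.

This conjecture is due to Zhang and Xia (2018), and we follow the formulation of Luo and Zhang (2020). It is different from the worst-case hyperclique hypothesis for cliques of constant size, which is false (Fischer, 2026).

**Assumption 3 (noisy XOR).** Fix $d\ge3$ and $c>0$, and let $M^{-O(1)}\le\eta\le1/2$. Assign independent uniform signs to $M$ variables. A sample is a uniform $d$-set of variables and a label that equals the product of their signs with probability $(1+\eta)/2$. It is hard to distinguish $M^{d/2-c}/\eta^2$ independent samples from samples with uniform labels.

See Mao (2026) for the history of this threshold, an algorithm attaining it, and low-degree evidence for hardness below it. The first row of the table needs only $\eta=1/2$.

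## 4 Precision

**Definition 3.** A PDFA has *precision* $B\in[1,\infty]$ if any two values of $\gamma$ are equal or differ by at least $1/B$.

This holds whenever all transition probabilities are multiples of $1/B$. Precision $\infty$ is no restriction. Define

$$\beta=\max\left\{\frac{2p}{2p-1},\ \frac{p}{2p-2}\right\},\qquad T=\mu^{-\beta}\min(B,1/\mu)^{(2-\beta)_+},$$

where $x_+=\max(x,0)$. The first term attains the maximum exactly when $p\ge3/2$.

The following heuristic explains these quantities. Suppose two distributions are spread evenly over $K$ strings and differ by a relative amount $\eta$ on $k$ of them. Their $L_p$ distance is about $k^{1/p}\eta/K$. Estimating single probabilities detects the difference with about $K/\eta^2$ samples, and counting collisions takes about $K^{3/2}/(k\eta^2)$. Precision $B$ should force $\eta\gtrsim1/B$. Maximizing the smaller cost at distance $\mu$ gives $T$.

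The worst case is $k=\sqrt K$ for $p\ge3/2$ and $k=K$ for $p\le3/2$. With $K=N^d$, the first pattern is that of a clique on $\sqrt N$ vertices in a $d$-uniform hypergraph, and the second is that of a $d$-ary XOR. Both can be generated by automata with far fewer than $K$ states. For $B=\infty$ the exponent of $T$ is the one Waggoner (2015) found for testing uniformity.

## 5 A Lower Bound for Efficient Learners

An *efficient learner with exponent $\alpha$* receives $n,L,\mu$, draws at most $\mathrm{poly}(n,L)\,\mu^{-\alpha}$ strings, and runs in time $\mathrm{poly}(n,L,1/\mu)$. It outputs a distribution $\widehat P$ whose probabilities can be evaluated within the same time bound. With probability at least $9/10$ it must achieve $\|\widehat P-P_{q_0}\|_1\le1/50$. By Pinsker's inequality, KL-divergence at most $10^{-4}$ implies this accuracy.

**Theorem 1.** *Fix $p\in(1,\infty]$ and $b\in[0,1]$. Suppose Assumption 1 holds, together with Assumption 2 if $p\ge3/2$ and Assumption 3 if $p<3/2$. Then every efficient learner for $\mu_p$-distinguishable PDFA of precision $B=4\mu^{-b}$ has exponent*

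$$\alpha\ \ge\ \beta+b(2-\beta)_+.$$

*This holds even for acyclic PDFA over three letters. For $b=0$ it holds even if all transition probabilities are multiples of $1/4$.*

We start from the parity automaton of Kearns et al. (1994) and let it exit early into a *signature* that depends on the current parity. The signature separates the states in $L_p$, but an efficient algorithm cannot detect it from too few samples. Reading a constant number of logarithmic-length indices with a small automaton is an idea also used by Daniely and Vardi (2021).

### 5.1 The Hard Automata

Fix integers $d\ge4$ and $e\ge0$. Let $N=2^\ell$ tend to infinity, and put $\eta=N^{-e}/2$ and $D=N/8$. For $1\le\kappa\le N$, let $\mathcal F(\kappa)$ consist of the functions

$$f(x)=f_1(x_1)\cdots f_d(x_d),\qquad f_j:\{0,1\}^\ell\to\{-1,0,1\},$$

in which every $f_j$ is nonzero at $\kappa$ or more points. The signature distribution on pairs $(x,y)\in\{0,1\}^{d\ell}\times\{0,1\}$ is

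$$S_f(x,y)=N^{-d}\,\frac{1+\eta(2y-1)f(x)}2.$$

For the zero function, $S_0$ is uniform.

Given $s\in\{0,1\}^D$, the automaton $A(s,f)$ over $\{0,1,\#\}$ starts with parity $c=0$ and proceeds as follows.

1. For $i=1,\dots,D$, emit a block of $\ell$ fair bits, then a fair bit $z_i$, and replace $c$ by $c\oplus s_iz_i$. If the block was $0^\ell$, go to step 3.
2. Emit a bit equal to $c$ with probability $3/4$, and set $i=D+1$.
3. Emit $\#^i$, then a sample from $S_{cf}$, and terminate.

A state in step 1 records $i$, the number of bits emitted in the current round, whether those bits are all zero, and $c$. A state in step 2 records $c$. A marker state records $c$ and the positive number of $\#$ symbols still to be emitted. We call all these states *early*.

A *signature state* records the number $r\le d\ell$ of bits of $x$ already emitted, and the function of the remaining bits obtained by restricting $cf$. One further signature state, with $r=d\ell+1$, emits $\zeta$. Only reachable states are kept.

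**Lemma 1.** *For large $N$ and $f\in\mathcal F(\kappa)$, the PDFA $A(s,f)$ is acyclic, has at most $N^2$ states, and generates strings of length at most $N^2$. Its transition probabilities are multiples of $1/(4N^e)$. Any two of its states have suffix distributions at $L_p$ distance at least*

$$\mu_0=\frac{\eta\,\theta^d}{8N^2},\qquad\text{where }\theta=\frac{\kappa^{1/p}}N.$$

*Proof.* A restriction of $cf$ is determined by the product of $c$ with the completed factors and by the bits read in the current block. Hence there are at most $3N$ restrictions for each $r$. Both the number of states and the string length are $O(dN\ell)$. The transition probabilities lie in $\{0,\frac14,\frac12,\frac34,1,\frac{1\pm\eta}2\}$.

From an early state $q$, emit zeros until the markers begin, and then emit the markers. This gives a word $w(q)=0^j\#^k$, with $k\ge1$, of probability at least $1/(4N^2)$. It leaves $c$ unchanged.

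The pair $(w(q),c)$ determines $q$. This is clear if $j=0$. If $j>0$, then $k$ determines the position at which the markers begin, and subtracting $j$ gives the position of $q$ in the generated string. For a state in round $i$, the bits of the round so far are all zero exactly when $i=k$.

Let $q$ be early. Suppose that $q'$ is a signature state, or is early with $w(q')\ne w(q)$. Then $P_{q'}$ vanishes on $w(q)\{0,1\}^{d\ell+1}$. A distribution on at most $2N^d$ points has $L_p$ norm at least $(2N^d)^{1/p-1}\ge\theta^d/2$. The distance is therefore at least $\theta^d/(8N^2)$.

Suppose instead that $q\ne q'$ are early and $w(q)=w(q')$. We may assume that $c=1$ at $q$ and $c=0$ at $q'$. At least $\kappa^d$ points $x$ have $f(x)\ne0$. For each of them, the probabilities of $w(q)x0$ and $w(q)x1$ agree under $P_{q'}$ and differ by at least $\eta N^{-d}/(4N^2)$ under $P_q$. On one of these two strings, $P_q$ and $P_{q'}$ differ by at least half that amount. The distance is at least $\mu_0$.

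Signature states with different $r$ have disjoint supports, so their distance is at least $\theta^d/2$. Finally, take distinct signature states with the same $r$. Let $j$ be the current block, with $j=d$ if $r=d\ell$. Their functions have the forms $gf_{j+1}\cdots f_d$ and $g'f_{j+1}\cdots f_d$, where $g\ne g'$ depend on the rest of block $j$. These differ by at least $1$ on at least $\kappa^{d-j}$ completions, each of probability at least $N^{-(d-j+1)}$. The distance is at least $\eta\theta^{d-j}/(2N)\ge\mu_0$. □

Appendix A shows that a learner for these automata must distinguish $S_f$ from $S_0$, and deduces Theorem 1.

## 6 An Oracle Attaining the Bound

**Theorem 2.** *Fix $p\in(1,\infty]$. Given $n,L,\Sigma,\mu,B,\delta$, the $\mu_p$-distinguishable PDFA of precision $B$ have a $(\delta,m_1)$-matching oracle with*

$$m_1=T\cdot\mathrm{poly}\bigl(n,L,|\Sigma|,\log(1/\mu)\bigr)\cdot\log(2/\delta).$$

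*It runs in time polynomial in $n,L,|\Sigma|,1/\mu$ and $\log(2/\delta)$.*

The oracle arranges prefix probabilities in matrices of rank at most $n+1$ and compares them in spectral norm. The difficulty is that the two distributions may differ on a small set of entries whose columns receive much larger probabilities from other states. Sampling noise in those columns would hide the difference. The oracle removes the offending rows in rounds. Up to a constant, each round takes the square root of the factor by which the relevant columns are too heavy.

Spectral estimation of low-rank probability matrices with uneven marginals was studied by Huang et al. (2018) and Jain and Orlitsky (2020). Projecting one part of a sample onto a subspace computed from another goes back to McSherry (2001). Our pseudocode is in Appendix B and the proof is in Appendix C.

To pass from testing to learning we use the following result. The counts are those in Appendices A and B of Guttman et al. (2005).

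**Theorem 3 (Clark and Thollard, 2004; Guttman et al., 2005).** *Suppose a class of PDFA has a $(\delta_1,m_1)$-matching oracle, where $\delta_1=\delta/(2n^2|\Sigma|(n|\Sigma|+2))$. With probability at least $1-\delta$, state merging outputs a PDFA $\widehat A$ with $\mathrm{KL}(A\|\widehat A)<\varepsilon$. It uses $m_1\cdot\mathrm{poly}(n,L,|\Sigma|,1/\varepsilon,\log(2/\delta))$ strings, at most $n^2|\Sigma|(n|\Sigma|+2)$ oracle calls, and polynomial additional time.*

**Corollary 1.** *For each fixed $p>1$, the $\mu_p$-distinguishable PDFA of precision $B$ are KL-PAC learnable in polynomial time from*

$$T\cdot\mathrm{poly}\bigl(n,L,|\Sigma|,1/\varepsilon,\log(2/\delta),\log(1/\mu)\bigr)$$

*strings. Under the assumptions of Theorem 1, the exponent of $1/\mu$ is optimal for $B=4\mu^{-b}$ with any $b\in[0,1]$, and for $B=\infty$.*

*Proof.* Combine Theorems 1–3. The case $B=\infty$ contains the case $b=1$ and has the same $T$. □

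## 7 Discussion and Conclusion

Under Assumptions 1 and 2, the exponent $4$ of Guttman et al. (2005) can be lowered to $4/3$ at any fixed precision $B\ge4$, and no further. Their oracle framework loses nothing in the exponent, since state merging attains a lower bound that holds for all efficient learners.

The results also quantify the benefit of working in $L_2$. Separation $\mu$ in $L_2$ implies separation $\mu^2/2$ in $L_\infty$. At fixed precision, our $L_\infty$ learner would therefore use about $\mu^{-2}$ strings, against $\mu^{-4/3}$ for the $L_2$ learner.

The lower bound is computational. For fixed $d$ and $e$ the hard family has $2^{O(N)}$ members, so hypothesis selection with unlimited time learns it from $O(N)$ strings. We have not optimized the running time or the polynomial factors in $n$ and $L$. We also do not know whether the planted clique conjecture for graphs can replace Assumption 2.

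## A Proof of Theorem 1

A *signature test* for $\mathcal F(\kappa)$ is a $\mathrm{poly}(N)$-time algorithm that distinguishes samples of $S_0$ from samples of $S_f$. Its error probability must be $N^{-\omega(1)}$ under $S_0$, and also under $S_f$ uniformly over $f\in\mathcal F(\kappa)$. The proof has three parts:

(i) A learner yields a signature test.

(ii) Signature tests need many samples.

(iii) Suitable $d$ and $e$ make the two sample bounds incompatible.

**Lemma 2.** *Suppose Assumption 1 holds. If a $\mathrm{poly}(N)$-time learner meets the accuracy, confidence and evaluation requirements of Sect. 5 on every $A(s,f)$ with $f\in\mathcal F(\kappa)$, using $m$ strings, then there is a signature test using $\ell^2m$ samples.*

*Proof.* Consider the following experiment. Choose $s$ uniformly and simulate the automaton, using a supplied sample as the signature when $c=1$ and a uniform one when $c=0$. Samples from $S_f$ give strings from $A(s,f)$, also when $f=0$. Run the learner to obtain $\widehat P$. Stop the learner or its evaluator if it exceeds its resource bounds, and in that case make the guess below arbitrarily.

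Choose a uniform word $u$ among those that complete step 1 without a zero block, and let $z$ be its bits $z_1,\dots,z_D$. Choose $w\in\{0,1\}^{d\ell+1}$ uniformly. Guess a bit $y$ maximizing $\widehat P(uy\#^{D+1}w)$. The experiment succeeds if $y=\langle s,z\rangle\bmod2$.

Let $f\in\mathcal F(\kappa)$. Since $\eta\le1/2$, every signature $w$ has probability at least $2^{-|w|}/2$. The true probability of $uy\#^{D+1}w$ is therefore larger for the correct $y$ than for the other by at least $2^{-|u|-|w|}/4$. Each wrong guess contributes at least this much to the $L_1$ error. The number of pairs $(u,w)$ is

$$(1-1/N)^D\,2^{|u|+|w|}\ge\tfrac78\,2^{|u|+|w|}.$$

An $L_1$ error of at most $1/50$ thus makes the guess wrong with probability at most $32/350<1/10$. The experiment succeeds with probability at least $4/5$.

Now let $f=0$, and let $\pi$ be the success probability. A string of $A(s,0)$ can be generated from one noisy parity pair without knowing $s$: draw the blocks, use as much of the pair as the run requires, and append the markers and a uniform signature. Run the experiment in this way, taking the challenge $z$ from one more pair, and accept if the guess equals that pair's label. The acceptance probability is $1/4+\pi/2$ on noisy parity pairs and $1/2$ on uniform pairs. Assumption 1 gives $\pi=1/2+o(1)$.

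Repeat the experiment independently $\ell^2$ times, and report $f\ne0$ if at least two thirds of the runs succeed. By Hoeffding's inequality the error is $\exp(-\Omega(\ell^2))=N^{-\omega(1)}$. □

The next reduction uses two known devices. One is fixing clique vertices to lower the order of a hypergraph (Zhang and Xia, 2018). The other is converting an edge indicator into a prescribed pair of distributions (Hajek et al., 2015; Brennan et al., 2018).

**Lemma 3.** *Under Assumption 2, there is no signature test for $\mathcal F(N^{1/2-1/d})$ using $N^{d+2e-1}$ samples.*

*Proof.* Suppose there is one. Put $\kappa=N^{1/2-1/d}$ and $m=N^{d+2e-1}$. We detect a planted clique of size $\lceil2(d+1)\kappa\rceil$ in a $(d+1)$-uniform hypergraph on $(d+1)N$ vertices, contradicting Assumption 2.

Split the vertices into equal parts $W_0,\dots,W_d$, each identified with $\{0,1\}^\ell$. In the planted case, every part contains at least $\kappa$ clique vertices with probability $1-o(1)$. Condition on such a clique. Let $f_j$ be its indicator in $W_j$, so that $f=f_1\cdots f_d\in\mathcal F(\kappa)$.

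For a set $R\subset W_0$ of size $d+1$ and a tuple $x\in W_1\times\dots\times W_d$, let $I(x)$ indicate that all the hyperedges $\{v,x_1,\dots,x_d\}$, $v\in R$, are present. In the null case, the $I(x)$ are independent with mean $\psi=2^{-d-1}$. If $R$ lies in the clique, the same is true on $\{f=0\}$, while $I=1$ on $\{f=1\}$.

Let $\nu_r$ be the law of $r$ independent bits of mean $(1+\eta)/2$. Define $\nu'_r$ by drawing $y$ from $\nu_r$ and replacing it with a uniform vector whenever $2^r\nu_r(y)>2^d$. Then $\nu'_r(y)\le(2^d+1)2^{-r}\le2^{-r}/\psi$, so

$$\nu''_r(y)=\frac{2^{-r}-\psi\,\nu'_r(y)}{1-\psi}$$

is a probability distribution. Both laws depend only on Hamming weight. They can therefore be sampled in polynomial time, with an exponentially small error that does not affect the argument.

Draw $m$ independent uniform tuples. For each tuple $x$ that occurs $r\ge1$ times, draw its $r$ labels from $\nu'_r$ if $I(x)=1$ and from $\nu''_r$ otherwise. When $I(x)$ has mean $\psi$, these labels are uniform. In the null case we thus obtain $m$ independent samples from $S_0$. When $R$ lies in the clique we obtain $m$ independent samples from $S_f$, up to a total variation error bounded by the probability that some replacement occurs.

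If $e=0$, the probability that some tuple occurs more than $d$ times is at most $N^d(m/N^d)^{d+1}=1/N$. For $r\le d$ no replacement is possible, because $2^r\nu_r(y)\le2^d$.

If $e\ge1$, a Chernoff bound shows that all multiplicities are at most $2N^{2e-1}$, except with probability $N^d\exp(-N/3)$. Then $r\eta^2\le1/(2N)$. We have

$$\ln\bigl(2^r\nu_r(y)\bigr)\le\eta\sum_{i=1}^r(2y_i-1),$$

and the right side has mean $r\eta^2$ under $\nu_r$. By Hoeffding's inequality, it exceeds its mean by $1/2$ with probability at most $\exp(-N/4)$. Since $d\ln2>1$, a union bound over tuples shows that replacements have probability $o(1)$.

Run the signature test for each of the at most $N^{d+1}$ sets $R$, and report a clique if any run reports $f\ne0$. The error is $N^{d+1}N^{-\omega(1)}=o(1)$ in the null case. In the planted case some $R$ lies in the clique, so the error is again $o(1)$. □

**Lemma 4.** *Under Assumption 3, for even $d$, there is no signature test for $\mathcal F(N)$ using $N^{d/2+2e-1}$ samples.*

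*Proof.* Split $M=dN$ variables into $d$ equal parts, and let $f_j$ give the signs in part $j$. Keep the XOR samples that contain one variable from each part. They are distributed as $S_f$ in the planted case and as $S_0$ in the null case. Each sample is kept with probability at least $d!/d^d$. Hence $O(M^{d/2-1}/\eta^2)$ samples supply the test with probability $1-o(1)$, contradicting Assumption 3. □

*Proof of Theorem 1.* Suppose a learner has exponent $\alpha<\alpha^*=\beta+b(2-\beta)_+$. With $n=L=N^2$ it draws at most $N^C\mu^{-\alpha}$ strings, where $C$ depends only on the learner.

Fix a large integer $t$ and set $\mu=N^{-t}$. Let $e=\lfloor b(t-8)\rfloor$ if $\beta<2$, and $e=0$ otherwise. Put $h=\lfloor\beta(t-e-4)\rfloor\ge4$, and choose

$$(d,\kappa)=\begin{cases}(h,\ N^{1/2-1/h})&\text{if }p\ge3/2,\\(2h,\ N)&\text{if }p<3/2.\end{cases}$$

In the first case $\theta^d=N^{-h/\beta-1/p}$, and in the second $\theta^d=N^{-h/\beta}$. For $N\ge16$ this gives $\mu_0\ge N^{-e-h/\beta-4}\ge\mu$. Also $4N^e\le4\mu^{-b}$. By Lemma 1, all the automata $A(s,f)$ with $f\in\mathcal F(\kappa)$ belong to the learner's class. The learner runs in time $\mathrm{poly}(N)$ because $t$ is fixed.

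Lemma 2 yields a signature test with at most $N^{\alpha t+C+1}$ samples. But $h+2e-1\ge\alpha^*t-O(1)$, where the constant is independent of $t$. For large $t$ the test therefore uses at most $N^{h+2e-1}$ samples. This contradicts Lemma 3 or Lemma 4. □

## B Pseudocode for the Oracle

Let $P$ and $P'$ be the two suffix distributions. Pad every string with infinitely many copies of $\zeta$, and regard $q_f$ as a state that emits $\zeta$ forever. Write $P[w]$ for the probability that the padded string begins with $w$.

A *batch* consists of $m$ fresh suffixes, and $\widehat P$ now denotes empirical probability in the current batch. The batch size $m\ge4$ and the absolute constant $C_0\ge1$ are chosen in Appendix C. Put

$$H=2L\lceil\log_2(8/\mu)\rceil,\qquad\Gamma=C_0(H\ln|\bar\Sigma|+\ln m),\qquad\omega=\Gamma/m,\qquad J=\lceil\log_2\log_2m\rceil.$$

Given lengths $i,j$ and a letter $\sigma$, the *cell* $(u,v)\in\bar\Sigma^i\times\bar\Sigma^j$ is the event that the padded string begins with $u\sigma v$. A *rectangle* is a product set of cells. For a matrix $Z$, we write $Z_u$ for row $u$.

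**Algorithm 1.** Run the following steps, and run them again with $P$ and $P'$ exchanged. Output ACCEPT if neither run rejects.

1. Draw a batch from $P$. List, as a one-cell rectangle, every nonempty word $w$ of length at most $H$ with $\widehat P[w]>0$.
2. For all $i,j\ge0$ with $i+j<H$, all $\sigma\in\bar\Sigma$, and all $a\in\{1,\frac12,\frac14,\dots\}$ with $a\ge1/m$, use the same batch to form
$$R_0=\{u\in\bar\Sigma^i:\ \widehat P[u]\ge a/4,\ \widehat P[u\sigma]\le3a\}.$$
Start a branch for every $u_0\in R_0$ and every integer $1\le K\le8m^2$. In that branch put
$$c_t=6400\,a^{1-2^{-t}},\qquad\rho_t=\sqrt{2^{-t}Kc_ta^3}.$$
3. For $t=0,\dots,J$, do the following in every branch. The branches share each batch.
   - Draw a batch from $P$ and set $V^+_t=\{v\in\bar\Sigma^j:\widehat P(R_t\times\{v\})\le3c_t\}$. If $t=J$, list the rectangle $R_J\times V^+_J$ and end the branch.
   - Draw two batches from $P$, with empirical matrices $X$ and $Y$ on $R_t\times V^+_t$.
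   - Let $\Pi$ be the orthogonal projection onto the top $\min(n+1,\operatorname{rank}X)$ right singular vectors of $X$, and let $Z=Y\Pi$.
   - Set $R_{t+1}=\{u\in R_t:\ \|Z_u-\xi Z_{u_0}\|\le3\rho_t\text{ for some }\xi\in[0,2]\}$.
4. Draw a batch from $P$ and a batch from $P'$. On each listed rectangle, let $X$ and $X'$ be their empirical matrices, and let $\hat c$ be the maximum of $\omega$ and all row and column sums of $X$. Output REJECT if $\|X-X'\|>7\sqrt{\hat c\,\omega}$ on some rectangle.

There are polynomially many branches. Each $R_t$ has at most $4/a\le4m$ elements, each $V_t^+$ is stored through its complement of size at most $m$, and each empirical matrix has at most $m$ nonzero entries. The running time is therefore polynomial in $m,H,n,|\Sigma|$. We describe the linear algebra in exact arithmetic; inverse-polynomial accuracy affects only the constants.

## C Proof of Theorem 2

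Here $\mathrm{poly}$ denotes a polynomial in $n,L,|\Sigma|,\log(1/\mu)$, which may change from line to line. The proof has three parts:

(i) Distinct states differ throughout a rectangle of nearly equal entries.

(ii) One branch keeps a large part of that rectangle while making all row and column sums small.

(iii) Step 4 detects the difference, and does not reject equal distributions.

### C.1 A Rectangle on Which the States Differ

Put $\lambda=\max(1/B,\mu/8)$.

**Lemma 5.** *Suppose $\|P-P'\|_p\ge\mu$. After possibly exchanging $P$ and $P'$, there are $a\in\{1,\frac12,\dots\}$, $\eta\in[\lambda/2,1]$, $\sigma\in\bar\Sigma$, and nonempty sets $U\subset\bar\Sigma^i$, $V\subset\bar\Sigma^j$ with $i+j<H$, such that the following hold. Here $k=|U||V|$, and $M(u,v)=P[u\sigma v]$ is defined on all of $\bar\Sigma^i\times\bar\Sigma^j$.*

*(a) On $U\times V$, we have $a^2/8\le M(u,v)\le2a^2$ and $P'[u\sigma v]\le(1-\eta)M(u,v)$.*

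*(b) For $u\in U$, we have $P[u]\ge a\ge P[u\sigma]$. Any two rows of $M$ indexed by $U$ are proportional, with ratio in $[1/2,2]$.*

*(c) $\eta^2\max(a^2,ka^3)\ge1/(T\cdot\mathrm{poly})$.*

*Proof.* Let $\Delta(w)=|P[w]-P'[w]|$. Call $w$ *visible* if $\Delta(w)>0$ and $\Delta(w)\ge\lambda\max(P[w],P'[w])$. Let $\Delta_t$ be the restriction of $\Delta$ to words of length $t$, and $\Delta_t^*$ its restriction to visible words of that length.

From any state, a suffix has length at least $2L$ with probability at most $1/2$. By the Markov property, it has length at least $H$ with probability at most $\mu/8$. Hence $\|\Delta_H\|_p\ge3\mu/4$.

If $\lambda=\mu/8$, the invisible words of length $H$ contribute at most $2\lambda=\mu/4$ in $L_1$. Thus $\|\Delta_H^*\|_p\ge\mu/2$.

Otherwise $\lambda=1/B$. Group the invisible words of length $H$ with $\Delta>0$ by their shortest prefix $w$ with $\Delta(w)>0$. If $w^-$ is $w$ without its last letter, then $P[w^-]=P'[w^-]>0$. The two probabilities of that last letter differ, so

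$$\Delta(w)\ge P[w^-]/B\ge\lambda\max(P[w],P'[w]).$$

Thus $w$ is visible, and in particular shorter than $H$. Its group has $L_1$ norm at most $\lambda(P[w]+P'[w])\le2\Delta(w)$. It follows that $\|\Delta_H\|_p\le2\sum_{t=1}^H\|\Delta_t^*\|_p$.

In both cases $\|\Delta_t^*\|_p\ge\mu/(4H)$ for some $1\le t\le H$. After exchanging the distributions if necessary, the visible words of length $t$ with $P[w]>P'[w]$ carry $L_p$ norm at least $\mu/(8H)$. Those with $P[w]\le(\mu/(16H))^{p/(p-1)}$ carry at most $\mu/(16H)$, and we discard them.

Sort the remaining words into classes given by

$$P[w]\in(a^2/4,\,a^2],\qquad\Delta(w)/P[w]\in[\eta,\,2\eta),$$

where $a$ and $\eta$ are powers of $1/2$ and $\eta>\lambda/2$. There are at most $\mathrm{poly}$ classes, and $\log(1/a)\le\mathrm{poly}$. Some nonempty class $W$ therefore has $|W|^{1/p}\eta a^2\ge\mu/\mathrm{poly}$.

Write each $w\in W$ as $u\sigma v$, where $u\sigma$ is its shortest nonempty prefix with $P[u\sigma]\le a$. Then $P[u]\ge a$ and $P[u\sigma]\in(a^2/4,a]$. Sort $W$ by $|u|$, by $\sigma$, by the dyadic range of $P[u\sigma]$, and by the two states reached on $u\sigma$ under $P$ and $P'$. Use a dummy second state when $P'[u\sigma]=0$. Some class $W'$ has size at least $|W|/\mathrm{poly}$.

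Let $U'$ and $V'$ be the sets of words $u$ and $v$ occurring in $W'$. Row $u$ of $M$ is $P[u\sigma]$ times a vector determined by the state reached. Hence (b) holds on $U'$, and $a^2/8\le M\le2a^2$ on $U'\times V'$.

On $U'\times V'$, the ratio $P'[u\sigma v]/M(u,v)$ is a nonnegative function of $u$ times a nonnegative function of $v$. The sets

$$V(u)=\{v\in V':P'[u\sigma v]\le(1-\eta)M(u,v)\},\qquad u\in U',$$

are therefore nested, and their sizes sum to at least $|W'|$. Order them by decreasing size as $V(u_1),V(u_2),\dots$. Since $|U'|\le1/a$, comparison with the harmonic sum gives an index $r$ with

$$r\,|V(u_r)|\ge|W'|/(1+\ln(1/a)).$$

Take $U=\{u_1,\dots,u_r\}$ and $V=V(u_r)$. Then (a) and (b) hold, and

$$k^{1/p}\eta a^2\ge\mu/\mathrm{poly}.\tag{1}$$

Let $G=\max(a^2,ka^3)$. By (a), $ka^2\le8$. For $p\ge3/2$,

$$k^{1/p}a^2=(ka^3)^{1/p}(a^2)^{1-3/(2p)}\le G^{1/\beta}.$$

For $p<3/2$,

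$$k^{1/p}a^2=(ka^3)^{2-2/p}(ka^2)^{3/p-2}\le8G^{1/\beta}.$$

With (1), this gives $\eta^2G\ge\mu^\beta\eta^{2-\beta}/\mathrm{poly}$. Part (c) follows because $1\le1/\eta\le16\min(B,1/\mu)$. □

### C.2 Sampling Errors

We use the matrix Bernstein inequality (Tropp, 2012, Theorem 1.6). Let $E_l$ be independent centered $d_1\times d_2$ matrices of norm at most $R$. If $\sum_l\mathbb E\,E_lE_l^\top$ and $\sum_l\mathbb E\,E_l^\top E_l$ have norm at most $v$, then

$$\Pr\Bigl[\Bigl\|\sum_lE_l\Bigr\|\ge x\Bigr]\le(d_1+d_2)\exp\Bigl(-\frac{x^2/2}{v+Rx/3}\Bigr).$$

Let $M'$ be the matrix of cell probabilities on a rectangle, with all row and column sums at most $c$, and let $X$ be its empirical matrix in a fresh batch. Taking $R=2/m$ and $v=c/m$ gives

$$\|X-M'\|\le\sqrt{c\omega}+\omega,\tag{2}$$

except with probability $2|\bar\Sigma|^H\exp(-0.3\Gamma)$. For a single event $E$, the one-cell case gives

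$$|\widehat P(E)-P(E)|\le\sqrt{P(E)\omega}+\omega,\qquad\widehat P(E)\le2P(E)+3\omega,\qquad P(E)\le2\widehat P(E)+3\omega.\tag{3}$$

The same bounds hold for $P'$. We apply (2) and (3) to $(m|\bar\Sigma|^H)^{O(1)}$ rectangles and events, each determined before the relevant batch is drawn. For a large enough $C_0$, they all hold except with probability $1/100$. We use them below without further comment.

Since $J4^J=O(\log^3m)$ and $\log T=O(\log(1/\mu))$, Lemma 5(c) lets us choose $m=T\cdot\mathrm{poly}$ so that

$$\eta^2\max(a^2,ka^3)\ge10^{10}(n+1)J4^J\omega.\tag{4}$$

### C.3 Making the Columns Light

**Lemma 6.** *In the setting of Lemma 5, suppose $ka^3\ge a^2$. Except with additional probability $1/100$, Algorithm 1 lists a rectangle on which all row and column sums of $M$ are at most $89600\,a$, and which contains a subrectangle of $U\times V$ with at least $4^{-J}k$ cells.*

*Proof.* Since $ka^3\le8a$, inequality (4) gives $\omega\le a/100$. In particular $a\ge1/m$ and $|V|\le8m^2$. By (3) and Lemma 5(b), $U\subset R_0$, and every row indexed by $R_0$ has sum at most $7a$. Also $|R_0|\le4/a$.

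Follow the branch with the parameters of Lemma 5, a fixed $u_0\in U$, and $K=|V|$. The row $u_0$ is never removed. Put $U_t=U\cap R_t$. We prove the following two statements by induction on $t$:

- $|U_t|\ge2^{-t}|U|$.
- There is a set $V_t\subset V$ with $|V_t|\ge2^{-t}|V|$ whose columns each have sum at most $c_t$ over $R_t$.

For $t=0$ take $V_0=V$. If the statements hold at $t$, then (3) gives $V_t\subset V_t^+$. It also shows that the restriction $M'$ of $M$ to $R_t\times V_t^+$ has row and column sums at most $7c_t$.

*Estimating the rows.* Let $t<J$. Each row of $M'$ is a multiple of a vector determined by a state, so $\operatorname{rank}M'\le n+1$. By (2), $\|X-M'\|\le3\sqrt{c_t\omega}$. Since $X\Pi$ is a best approximation to $X$ of rank at most $n+1$, also $\|X(I-\Pi)\|\le3\sqrt{c_t\omega}$. Therefore

$$\|M'(I-\Pi)\|_F^2\le36(n+1)c_t\omega.$$

Condition on everything drawn before $Y$, and let $\epsilon_u=\|Z_u-M'_u\|$. The vectors $(Y_u-M'_u)\Pi$ and $M'_u(I-\Pi)$ are orthogonal, so

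$$\mathbb E\,\epsilon_u^2\le\phi_u:=\|M'_u(I-\Pi)\|^2+\frac1m\sum_vM'(u,v)\Pi_{vv}.$$

The column bound and $\operatorname{tr}\Pi\le n+1$ give $\sum_u\phi_u\le43(n+1)c_t\omega$. By proportionality of the rows, $\phi_{u_0}\le4\phi_u$ for every $u\in U_t$. Hence $\phi_{u_0}\le172(n+1)c_t\omega/|U_t|$. On the other hand, (4) gives

$$|U_t|\rho_t^2\ge4^{-t}kc_ta^3\ge10^{10}(n+1)Jc_t\omega.$$

By Markov's inequality, except with probability $1/(100J)$,

$$\epsilon_{u_0}\le\rho_t\qquad\text{and}\qquad\sum_{u\in R_t}\epsilon_u^2\le|U_t|\rho_t^2/2.\tag{5}$$

*Half of $U_t$ survives.* By (5), at least half of the rows in $U_t$ have $\epsilon_u\le\rho_t$. For each of them, $M'_u=\xi M'_{u_0}$ with $\xi\in[1/2,2]$, so $\|Z_u-\xi Z_{u_0}\|\le3\rho_t$. These rows belong to $R_{t+1}$.

*Half of $V_t$ becomes lighter.* Every $u\in R_{t+1}$ satisfies $\|M'_u-\xi M'_{u_0}\|\le5\rho_t+\epsilon_u$ for some $\xi\in[0,2]$. By Lemma 5(a) and Cauchy–Schwarz,

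$$\sum_{v\in V_t}M(u,v)\le4a^2|V_t|+\sqrt{|V_t|}\,(5\rho_t+\epsilon_u).$$

There are at most $4/a$ such rows, and (5) gives $\sum_u\epsilon_u\le4\rho_t/a$. Moreover $\rho_t\le\sqrt{|V_t|c_ta^3}$ and $a\le c_t$. Summing over the rows, we obtain

$$\sum_{u\in R_{t+1}}\sum_{v\in V_t}M(u,v)\le|V_t|\bigl(16a+24\sqrt{c_ta}\bigr)\le40|V_t|\sqrt{c_ta}.$$

At least half of the columns in $V_t$ thus have sum at most $80\sqrt{c_ta}=c_{t+1}$ over $R_{t+1}$. They form $V_{t+1}$, which completes the induction.

Finally, $a\ge1/m$ and $2^J\ge\log_2m$ imply $c_J\le12800\,a$. The listed rectangle $R_J\times V_J^+$ has row and column sums at most $7c_J$ and contains $U_J\times V_J$. □

### C.4 The Final Comparison

Suppose $P=P'$. By (3), the true row and column sums on any listed rectangle are at most $2\hat c+3\omega\le5\hat c$. By (2),

$$\|X-X'\|\le2\bigl(\sqrt{5\hat c\,\omega}+\omega\bigr)<7\sqrt{\hat c\,\omega}.$$

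The algorithm accepts.

Suppose $\|P-P'\|_p\ge\mu$, and consider the run in which the distributions are ordered as in Lemma 5. We select a listed rectangle containing a subrectangle $E\subset U\times V$ with $k'$ cells.

- If $a^2>ka^3$, take any one cell of $U\times V$. Its probability exceeds $3\omega$ by (4), so it is listed in step 1. Here $k'=1$, and $\hat c\le5a^2$ by (3).
- Otherwise take the rectangle of Lemma 6. Here $k'\ge4^{-J}k$, and $\hat c\le2\cdot10^5a$ by (3).

In both cases (4) implies

$$\eta^2k'a^2\ge800\,\omega\qquad\text{and}\qquad\eta^2k'a^4>112^2\,\hat c\,\omega.\tag{6}$$

By Lemma 5(a), $P(E)\ge k'a^2/8$ and $P'(E)\le(1-\eta)P(E)$. The first inequality in (6) gives $\eta^2P(E)\ge100\,\omega$. Since $E$ is determined before step 4, (3) applies and yields

$$\widehat P(E)-\widehat P'(E)\ge\eta P(E)-2\sqrt{P(E)\omega}-2\omega\ge\eta k'a^2/16.$$

Multiply $X-X'$ on the two sides by the normalized indicator vectors of the rows and columns of $E$. With the second inequality in (6), this gives

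$$\|X-X'\|\ge\eta\sqrt{k'}\,a^2/16>7\sqrt{\hat c\,\omega}.$$

The algorithm rejects.

Algorithm 1 thus errs with probability at most $1/50$ and uses $O(Jm)=T\cdot\mathrm{poly}$ suffixes. A majority vote over $O(\log(2/\delta))$ independent repetitions proves Theorem 2. □
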